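Claude

*Autonomous unpublished manuscript*

*Statistics/Probability Theory*

# Hermite thresholds for computing the conditional mode in the left truncated model with Gaussian covariates

**Abstract**

A response is observed together with $d$ standard Gaussian covariates, under independent left truncation with a known finite endpoint. Its conditional density is smooth and unimodal with a non-degenerate affine mode, and may otherwise depend arbitrarily on the covariates. Suppose that a proportion at least $\pi$ of the conditional modes lies above the endpoint. For every fixed $\pi$, a sample of size of order $d$ suffices to estimate the mode function. Let $m$ be the first degree for which the Gaussian tail beyond the largest zero of the Hermite polynomial $H_m$ is at most $\pi$. We give a polynomial-time kernel estimator that attains the minimax rate from a sample of size of order $d^{\max(1,m-1/2)}$. For $\pi<1/2$ and worst-case errors, we prove that neither low-degree estimators nor statistical query algorithms can lower this exponent.

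**Résumé**

**Seuils d'Hermite pour le calcul du mode conditionnel dans un modèle tronqué à gauche à covariables gaussiennes.** Pour des densités conditionnelles régulières et unimodales, de mode affine non dégénéré, un échantillon de taille d'ordre $d$ suffit à estimer le mode. Un estimateur calculable en temps polynomial y parvient avec une taille d'ordre $d^{\max(1,m-1/2)}$, où $m$ se lit sur les zéros des polynômes d'Hermite. Dans le pire cas et pour $m\ge2$, ni les estimateurs de bas degré ni les algorithmes à requêtes statistiques n'abaissent cet exposant.

## Version française abrégée

On observe $(\mathbf X,Y,T)$ seulement si $Y\ge T$. Le vecteur $\mathbf X$ est gaussien standard dans $\mathbb R^d$, et $T$ est indépendante de $(\mathbf X,Y)$, de borne inférieure $a_G$ finie et connue. Une proportion au moins $\pi$ des modes conditionnels dépasse $a_G$. Soit $m$ le premier degré tel que la queue gaussienne au-delà du plus grand zéro de $H_m$ ne dépasse pas $\pi$.

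Sous les hypothèses de la Section 2, la vitesse minimax ne dépend pas de $\pi$ (Théorème 2.1). Elle est atteinte en temps polynomial dès que $n\ge Cd^{\max(1,m-1/2)}$ (Théorème 2.2). Pour $\pi<1/2$, le Théorème 2.3 établit une borne inférieure de même exposant pour deux classes de procédures. Le Théorème 2.4 traite une fonction de lien croissante inconnue.

## 1. Introduction

Let $Y$ be a real response, $\mathbf X$ a vector of $d$ covariates, and $T$ a truncation variable independent of $(\mathbf X,Y)$, with distribution function $G$ and left endpoint $a_G$. A constant $T$ is allowed. A unit is recorded only when $Y\ge T$, which has probability $\alpha$, and we have $n$ independent recorded triplets $(\mathbf X_i,Y_i,T_i)$. We write $\mathbb P,\mathbb E$ for the population and $\mathbf P,\mathbf E$ for the recorded data. The target is the mode $\Theta(\mathbf x)$ of the population conditional density $g(\cdot|\mathbf x)$.

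For $d=1$, Ould-Saïd and Tatachak [13] found that truncation multiplies the asymptotic variance of the kernel mode estimator by $\alpha/G(\Theta(x))$ and leaves its rate unchanged. Their setting is that of Woodroofe [22], where $a_G$ lies below the support of $Y$. We ask whether truncation still costs only a constant factor when $d$ is large and some conditional modes lie below $a_G$. We take

$$\Theta(\mathbf x)=\theta_0+\theta_1\cdot\mathbf x=\theta\cdot\bar{\mathbf x},\qquad \bar{\mathbf x}=(1,\mathbf x),$$

and let the shape of $g(\cdot|\mathbf x)$ vary freely with $\mathbf x$. This is the mode regression model that Lee [11] introduced for truncated data. With symmetric errors it is the model of Powell [14]. Both authors optimize non-convex criteria.

Throughout, $\mathbf X$ is standard Gaussian in the population, and $a_G$ is finite and known, so that we may set $a_G=0$. Let $Z\sim\mathcal N(0,1)$, let $H_j$ be the monic orthogonal polynomials of its law, and let $\zeta_j$ be the largest zero of $H_j$. For a lower bound $\pi$ on $\mathbb P\{\Theta(\mathbf X)>a_G\}$, put

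$$m=\min\{j\ge1:\ \mathbb P(Z>\zeta_j)\le\pi\},\qquad k=2m-1. \tag{1}$$

Under the assumptions of Section 2, order $d$ observations suffice for every $\pi$ if computation is free. Our polynomial-time estimator needs the sample sizes below (endpoints are rounded). For $\pi<1/2$ we prove worst-case lower bounds with the same exponents for two standard classes of procedures.

| $\pi$ | $[0.5,\,1)$ | $[0.1587,\,0.5)$ | $[0.0416,\,0.1587)$ | $[0.0098,\,0.0416)$ |
|---|---|---|---|---|
| $n$ | $d$ | $d^{3/2}$ | $d^{5/2}$ | $d^{7/2}$ |

Truncated regression can be solved in polynomial time when the errors are Gaussian with constant variance [3], even for certain unknown truncation sets [9,21]. The lower bound of [6] for truncated Gaussian samples comes from a complicated unknown set. Here a known half-line is enough.

When the whole conditional law depends on one index, Damian et al. [2] located the computational threshold at $d^{k/2}$, where $k$ is the first order at which a conditional Hermite moment of the index is non-zero. Their theory takes $k$ as given. The closest work in spirit is that of Diakonikolas et al. [5] on biased halfspaces with Massart noise, where the exponent of $d$ is found up to a constant factor. We borrow their duality between sign-matching polynomials and moment matching. What we add is the exact location of the thresholds, unimodal densities that match moments at all observable levels at once, and an estimator that reaches the exact exponent under arbitrary heteroscedasticity.

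We now construct the estimator. Let $\Lambda$ be a kernel on $[-1,1]$ and $\Lambda_h=h^{-1}\Lambda(\cdot/h)$. If $y(\mathbf x)\ge s+h$, every unit with $T\le s$ and $|Y-y(\mathbf X)|\le h$ is recorded. Hence, for $i=0,1$,

$$\mathbf E\big[F(\mathbf X)\Lambda_h^{(i)}(y(\mathbf X)-Y)\mathbf 1_{(T\le s)}\big]=\frac{G(s)}{\alpha}\,\mathbb E\big[F(\mathbf X)\,(\Lambda_h*g^{(i)})(y(\mathbf X)|\mathbf X)\big]. \tag{2}$$

No product-limit weights are therefore needed.

Define the symmetric Hermite tensors by $e^{u\cdot\mathbf x-|u|^2/2}=\sum_j\langle\mathbf H_j(\mathbf x),u^{\otimes j}\rangle/j!$, and view $\mathbf H_j$ as a $d\times d^{j-1}$ matrix. Split the sample into five equal blocks. Below, $\kappa$ is the constant of Assumption (A), and $b$, $C_0$, $J$ and the grids are chosen in Section 3, independently of $n$ and $d$. The numbers 1, 2, 3 are merely convenient levels above $a_G$.

*Step 1.* For each $j\le k$ and each level $y\ge 2b$ in a finite grid, let $\hat A$ and $\hat A'$ be the means of $\Lambda_b'(y-Y)\mathbf 1_{(T\le b)}\mathbf H_j(\mathbf X)$ over the first two blocks. Keep the $J$ leading eigenvectors of $\hat A\hat A'^\top+\hat A'\hat A^\top$. Such unfoldings are used in [1,12].

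*Step 2.* For each point $\mathbf x_0$ of a finite grid on the lines spanned by these vectors, let $\Pi$ be the projection on

$$\mathcal C(\mathbf x_0)=\{\vartheta:\ |\vartheta|\le1/\kappa,\ |\vartheta\cdot\bar{\mathbf x}_0-3|\le\kappa^2/8\}.$$

If this set is not empty, start from any of its points and run, on the third block, a recursion of the type studied in [19]:

$$\vartheta^{i+1}=\Pi\Big[\vartheta^i+\frac{C_0}{i}\,\bar{\mathbf X}_i\,\Lambda_{h_n}'(\vartheta^i\cdot\bar{\mathbf X}_i-Y_i)\,\mathbf 1_{(T_i\le1,\ \vartheta^i\cdot\bar{\mathbf X}_i\ge2)}\Big]. \tag{3}$$

*Step 3.* Among the outputs, let $\tilde\vartheta$ maximize the mean $\hat U(\vartheta)$ of $\Lambda_b(\max(\vartheta\cdot\bar{\mathbf X},2)-Y)\mathbf 1_{(T\le1)}$ over the fourth block. This is a smoothed form of Lee's criterion. Run (3) on the last block, with $\mathbf x_0$ the shortest solution of $\tilde\vartheta\cdot\bar{\mathbf x}_0=3$. The output is $\hat\theta_n$. If some step is undefined, set $\hat\theta_n=0$.

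## 2. Main results

Fix $G$, an integer $\beta\ge3$, and $\pi,\kappa\in(0,1)$. We use the following assumptions.

**(A)**
- **(a)** $\mathbf X\sim\mathcal N(0,I_d)$ in the population, $T$ is independent of $(\mathbf X,Y)$, and $a_G=0$;
- **(b)** $\Theta(\mathbf x)=\theta\cdot\bar{\mathbf x}$, with $|\theta|\le1/\kappa$ and $|\theta_1|\ge\kappa$;
- **(c)** $g(\cdot|\mathbf x)$ is non-decreasing before $\Theta(\mathbf x)$ and non-increasing after it;
- **(d)** $g(\cdot|\mathbf x)$ and its first $\beta$ derivatives are bounded by $1/\kappa$, and $g''(\Theta(\mathbf x)|\mathbf x)\le-\kappa$;
- **(e)** $\mathbb P\{\Theta(\mathbf X)>a_G\}\ge\pi$.

**(B)** $\Lambda$ is smooth, supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,\beta-1$.

**(H)** $h_n=(d/n)^{1/(2\beta+1)}$.

Let $\mathcal M_d(\pi,\kappa)$ be the set of laws satisfying (A), and put $\varepsilon_n=(d/n)^{(\beta-1)/(2\beta+1)}$. Positive constants $c,C$ may depend on $\pi,\kappa,\beta,G,\Lambda$ and on the stated confidence level. They never depend on $n$, $d$ or the law in $\mathcal M_d(\pi,\kappa)$.

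**Remark 1.** Only measurability is required of $g$ in $\mathbf x$. The law of $Y$ below $a_G$ is not identified, but $\theta$ is.

The first result shows that truncation does not change the statistical rate.

**Theorem 2.1.** *For every $\delta>0$ there is an estimator $\check\theta_n$, based on exhaustive search, such that for $n\ge Cd$,*

$$\sup_{\mathcal M_d(\pi,\kappa)}\mathbf P\{|\check\theta_n-\theta|>C\varepsilon_n\}\le\delta. \tag{4}$$

*If $\kappa$ is small enough and $n\ge d$, every estimator has error at least $c\,\varepsilon_n$ with probability at least $1/4$ under some law of $\mathcal M_d(\pi,\kappa)$.*

**Theorem 2.2.** *Under* (B) *and* (H)*, the estimator $\hat\theta_n$ satisfies* (4) *as soon as*

$$n\ge C\,d^{\max(1,\ m-1/2)}.$$

*It uses $O(n^3)$ arithmetic operations and a bounded number of $d\times d$ eigendecompositions.*

The converse concerns two classes of procedures.

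An estimator has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This covers polynomials of degree $D$ in the data or in kernel averages.

A *statistical query algorithm with sample parameter $n$* [8] adaptively chooses functions $f$ of one observation, with values in $[0,1]$. For each, an oracle returns $p=\mathbf Ef$ with an error of at most $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**Theorem 2.3.** *Let $\pi<1/2$ and let $\kappa$ be small enough, depending on $\pi,\beta,G$. There are laws $P_w\in\mathcal M_d(\pi,\kappa)$, indexed by unit vectors $w$, with $\theta_1=w$, symmetric conditional densities and $\alpha\ge1/3$, such that the following holds when $w$ is uniform on the sphere.*

(i) *If $1\le D\le\sqrt d$ and $n\le c\,(d/D)^{m-1/2}$, every estimator $\hat w$ of degree at most $D$ satisfies*

$$\mathbf E|\hat w-w|^2\ge1-Cd^{-1/2}.$$

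(ii) *For every statistical query algorithm making $q\ge1$ queries, there is an oracle for which*

$$\mathbf P\{|\hat w-w|\le1/2\}\le Cq\exp\big(-c\,d\,n^{-1/(m-1/2)}\big).$$

**Remark 2.** The estimator $\hat w=0$ has risk 1. So if $n\le d^{m-1/2-\eta}$ with $\eta>0$, estimators of degree $d^{o(1)}$ are asymptotically no better than ignoring the data, and $\exp(d^{c})$ queries are needed. Since $\zeta_j\sim2\sqrt j$, we have $m\sim\frac12\log(1/\pi)$ as $\pi\to0$. The exponent is thus unbounded, although at least a third of the population is recorded.

**Remark 3.** Theorem 2.3 is unconditional, but it concerns these two classes and not all polynomial-time algorithms. We do not claim that $\hat\theta_n$ belongs to either class. Its costly step is a spectral computation on statistics of degree two, the kind of procedure that low-degree bounds are meant to model.

The exponent is the same with a non-parametric link.

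**Theorem 2.4.** *Replace* (A, b) *by $\Theta(\mathbf x)=\psi(w\cdot\mathbf x)$, where $|w|=1$ and the unknown function $\psi$ satisfies $|\psi(0)|\le1/\kappa$ and $\kappa\le\psi'\le1/\kappa$. Fix $\epsilon,\delta>0$. Then $w$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from $C_\epsilon d$ observations by exhaustive search, and from $C_\epsilon d^{\max(1,m-1/2)}$ observations in polynomial time. The laws of Theorem 2.3 belong to this model.*

**Remark 4.** The thresholds come from an alternative. If $t\le\zeta_j$, some centred polynomial of degree $2j-1$ changes sign only once, at a point of $[t,\infty)$. It then correlates with $g'(y|\mathbf X)$ at an observable level $y$. If $t>\zeta_j$, some law on $(-\infty,t)$ shares $2j$ moments with $Z$. The upper tails of the units with hidden modes can then mask the other units.

## 3. Proofs

In Sections 3.1–3.4 we write $n$ for the size of a block, which affects only constants. Put $r=\kappa^2/2$. By (A, d), $g''\le-\kappa/2$ within distance $r$ of the mode. With (A, c) and $\Delta=\Theta(\mathbf x)-y$, this gives

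$$\Delta\,g'(y|\mathbf x)\ge\frac\kappa2\Delta^2\mathbf 1_{(|\Delta|\le r)},\qquad g(\Theta(\mathbf x)|\mathbf x)-g(y|\mathbf x)\ge\frac\kappa4\min(|\Delta|,r)^2. \tag{5}$$

In particular $g\ge c$ near its mode. Since $\mathbb P\{\Theta(\mathbf X)\ge2\}\ge c$, we get $\alpha\ge c$. Also, by (B), $|\Lambda_h*g^{(i)}-g^{(i)}|\le Ch^{\beta-i}$ for $i=0,1$.

### 3.1. Ascent and selection

For a candidate $\vartheta=(\vartheta_0,\vartheta_1)$, let $\Delta(\mathbf x)=(\theta-\vartheta)\cdot\bar{\mathbf x}$, and let $P$ be the projection on the span of $\theta_1$ and $\vartheta_1$. For $|\mathbf x_0|\le R$ and $s>0$,

$$\mathbb E\big[\Delta(\mathbf X)^2\mathbf 1_{(|P(\mathbf X-\mathbf x_0)|\le s)}\big]\ge c(R,s)\,|\theta-\vartheta|^2. \tag{6}$$

Indeed, $P\mathbf X$ has a density bounded below on this ball of dimension at most two. The mean of $\Delta^2$ over the ball is at least $\Delta(\mathbf x_0)^2+s^2|\theta_1-\vartheta_1|^2/4$.

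Call $\mathbf x_0$ an *anchor* if $|\mathbf x_0|\le R$ and $|\Theta(\mathbf x_0)-3|\le r/4$. Here $R$ is a constant, large enough for the two uses below.

**Lemma 3.1.** *If $\mathbf x_0$ is an anchor, $C_0$ is large enough and $n\ge2d$, then* (3) *gives $\mathbf E|\vartheta^{n+1}-\theta|^2\le C\varepsilon_n^2$.*

*Proof.* The convex set $\mathcal C(\mathbf x_0)$ contains $\theta$. If $\vartheta\in\mathcal C(\mathbf x_0)$ and $|P(\mathbf x-\mathbf x_0)|\le\kappa r/4$, then $|\Delta(\mathbf x)|\le r$ and $\vartheta\cdot\bar{\mathbf x}\ge2$. So (5) and (6) yield

$$\mathbb E\big[\Delta(\mathbf X)\,g'(\vartheta\cdot\bar{\mathbf X}|\mathbf X)\mathbf 1_{(\vartheta\cdot\bar{\mathbf X}\ge2)}\big]\ge c|\theta-\vartheta|^2 .$$

Let $\xi$ be the vector multiplying $C_0/i$ in (3), evaluated at $\vartheta$. By (2), the bias bound and the boundedness of $g$,

$$(\theta-\vartheta)\cdot\mathbf E\xi\ge c_1|\theta-\vartheta|^2-Ch_n^{2\beta-2},\qquad \mathbf E|\xi|^2\le Cd\,h_n^{-3}.$$

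Take $C_0\ge1/c_1$. Since $\Pi$ is a contraction, $e_i=\mathbf E|\vartheta^i-\theta|^2$ satisfies

$$e_{i+1}\le(1-2/i)e_i+Ch_n^{2\beta-2}/i+Cd\,h_n^{-3}/i^2 .$$

Multiplying by $i(i-1)$ and summing over $2\le i\le n$ gives $e_{n+1}\le C\{h_n^{2\beta-2}+d/(nh_n^3)\}\le C\varepsilon_n^2$. ∎

**Lemma 3.2.** *For small enough constants $b$ and $\epsilon_0$ the following holds. Suppose Step 3 receives a list $\mathcal L\subset\{|\vartheta|\le1/\kappa\}$ containing a point within $\epsilon_0$ of $\theta$. Then its point $\mathbf x_0$ is an anchor with probability at least $1-2|\mathcal L|e^{-cn}$.*

*Proof.* Let $U(\vartheta)=\mathbb E\,g(\max(\vartheta\cdot\bar{\mathbf X},2)|\mathbf X)$. By (A, c), the integrand is maximized at $\vartheta=\theta$ for every $\mathbf X$.

Let $\mathbf x_*$ be the shortest solution of $\Theta(\mathbf x_*)=4$. Where $|P(\mathbf x-\mathbf x_*)|\le\kappa$, we have $\Theta\ge3$ and $|\Delta|\le C$, so by (5) the integrand loses at least $c\Delta^2$. With (6) and the bound on $g'$,

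$$c|\theta-\vartheta|^2\le U(\theta)-U(\vartheta)\le C|\theta-\vartheta| .$$

By (2), $\hat U(\vartheta)$ is a mean of bounded variables with expectation $\alpha^{-1}G(1)\{U(\vartheta)+O(b)\}$. Given $\epsilon_1>0$, choose $b$ and $\epsilon_0$ to be small multiples of $\epsilon_1^2$. Hoeffding's inequality and a union bound give $|\tilde\vartheta-\theta|\le\epsilon_1$ with the stated probability.

If $\epsilon_1\le\kappa/2$, then $|\mathbf x_0|\le2(3+1/\kappa)/\kappa$ and $|\Theta(\mathbf x_0)-3|\le\epsilon_1|\bar{\mathbf x}_0|$. The last quantity is at most $r/4$ for small $\epsilon_1$. ∎

### 3.2. Proof of Theorem 2.1

Apply Step 3 to an $\epsilon_0$-net of $\{|\vartheta|\le1/\kappa\}$ with at most $e^{Cd}$ points. Lemmas 3.1 and 3.2 and Markov's inequality give (4).

For the lower bound, let $\varphi$ be the standard normal density. Let $S$ be smooth, odd, supported in $[-1,1]$, and equal to the identity on $[-1/2,1/2]$. Put $f_0=\varphi$. For $0<|\Delta|\le\Delta_0$, put

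$$f_\Delta(y)=\varphi(y)-\varphi'(\Delta)\,h\,S(y/h),\qquad h=|\Delta|^{1/(\beta-1)},$$

and for $|\Delta|>\Delta_0$, put $f_\Delta=\varphi(\cdot-\Delta)$.

The $i$-th derivative of the perturbation is $O(h^{\beta-i})$. So for small $\Delta_0$, the perturbed density is uniformly concave on $[-h,h]$ and stationary at $\Delta$. Hence every $f_\Delta$ satisfies (A, c, d) with mode $\Delta$, for small $\kappa$. Its Kullback divergence from $\varphi$ is $O(\Delta^2h^3)$ or $\Delta^2/2$, so in both cases it is at most $C|\Delta|^{(2\beta+1)/(\beta-1)}$.

Fix a unit vector $e$, a large constant $\theta_0$, and $\epsilon\le1/2$. Let $u$ range over a $1/4$-separated subset of the unit ball with at least $4^d$ points. Set

$$g_u(y|\mathbf x)=f_{\epsilon u\cdot\mathbf x}(y-\theta_0-e\cdot\mathbf x).$$

These laws satisfy (A), with $\theta_1=e+\epsilon u$. By the chain rule, conditioning on $Y\ge T$ multiplies a divergence by at most $1/\alpha$. Each sample law is therefore within divergence $Cn\epsilon^{(2\beta+1)/(\beta-1)}$ of the one with $u=0$. For $\epsilon=c\,\varepsilon_n$ this is at most $(d\log4)/4$, and Fano's inequality concludes. ∎

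### 3.3. Proof of Theorem 2.2

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Lemma 3.3.** *Let $V$ be a bounded function of one observation and $A=\mathbf E[V\mathbf H_j(\mathbf X)]$. Let $\hat A,\hat A'$ be its empirical versions on independent samples of size $n$. Suppose $n\ge d$ if $j=1$, and $n\ge d^{3/2}$ if $j\ge2$. Then $\|A\|_F\le C$ and*

$$\mathbf E\|\hat A\hat A'^\top-AA^\top\|\le C\big(\sqrt{d/n}+d^{j/2}/n\big).$$

*Proof.* For every tensor $B$, $\langle A,B\rangle\le C\,\mathbb E|\langle\mathbf H_j(\mathbf X),B\rangle|\le C\|B\|_F$. This is the first claim. The case $j=1$ follows from $\mathbf E|\hat A-A|^2\le Cd/n$.

Let $j\ge2$. We show that, for a fixed matrix $B$ with $d^{j-1}$ columns and at most $d^{j-1}$ rows,

$$\mathbf E\|(\hat A-A)B^\top\|\le Cn^{-1/2}\big(\sqrt d\,\|B\|+\|B\|_F\big). \tag{7}$$

Symmetrization and the contraction principle [10] remove $V$. They bound the left side by $Cn^{-1}\mathbf E\|\sum_{i\le n}\epsilon_i\mathbf H_j(\mathbf X_i)B^\top\|$, with independent random signs $\epsilon_i$.

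A population sample of size $N=\lceil2n/\alpha\rceil$ contains at least $n$ recorded units with probability at least $1/2$. Deleting terms from a sum with random signs does not increase its expected norm. At the cost of a factor 2, we may thus sum over $N$ standard Gaussian vectors.

If $\xi^1,\dots,\xi^j$ are independent standard Gaussian vectors and $\mathbf X=j^{-1/2}\sum_l\xi^l$, then

$$\mathbf H_j(\mathbf X)=j^{j/2}\,\mathbb E[\xi^1\otimes\cdots\otimes\xi^j\mid\mathbf X],$$

as one checks by integrating against $e^{u\cdot\mathbf X}$. By Jensen's inequality, the left side of (7) is at most $Cn^{-1}\mathbb E\|\Gamma W\|$. Here $\Gamma$ is a $d\times N$ standard Gaussian matrix, and $W$ is independent of $\Gamma$, with independent rows $W_i=B(\xi_i^2\otimes\cdots\otimes\xi_i^j)$.

Chevet's inequality [10] gives $\mathbb E[\|\Gamma W\|\mid W]\le C(\sqrt d\,\|W\|+\|W\|_F)$, and $\mathbb E\|W\|_F^2=N\|B\|_F^2$. For independent positive semidefinite $p\times p$ matrices $M_i$, one has [18]

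$$\mathbb E\Big\|\sum M_i\Big\|\le C\Big\{\Big\|\sum\mathbb EM_i\Big\|+\log(2p)\,\mathbb E\max_i\|M_i\|\Big\}.$$

Apply this to $M_i=W_iW_i^\top$, whose mean is $BB^\top$. Moments of a Gaussian chaos are equivalent [10], so $\mathbb E\max_i|W_i|^2\le(N\,\mathbb E|W_1|^{12})^{1/6}\le CN^{1/6}\|B\|_F^2$. Thus

$$\mathbb E\|W\|^2\le C\big\{N\|B\|^2+N^{1/6}\log(2d)\,\|B\|_F^2\big\}.$$

Since $N\ge d^{3/2}$, we have $d\,N^{1/6}\log(2d)\le CN$, and (7) follows.

Taking $B=I$ gives $\mathbf E\|\hat A'\|\le C(1+d^{(j-1)/2}n^{-1/2})$. Now write

$$\hat A\hat A'^\top-AA^\top=(\hat A-A)\hat A'^\top+A(\hat A'-A)^\top .$$

Apply (7) conditionally with $B=\hat A'$, and then with $B=A$. Both have $d$ rows, so $\|B\|_F\le\sqrt d\,\|B\|$. ∎

Let $w=\theta_1/|\theta_1|$ and $z=w\cdot\mathbf x$. Consider

$$p(z)=\frac{H_m(z)^2}{z-\zeta_m},\qquad y_*=\theta_0+|\theta_1|\zeta_m .$$

The polynomial $p$ has degree $k$. It is the product of $H_m$ and a polynomial of lower degree, so $\mathbb Ep(Z)=0$. By (1) and (A, e), $0\le y_*\le(1+\zeta_m)/\kappa$. Since $\Theta(\mathbf x)-y_*=|\theta_1|(z-\zeta_m)$, inequality (5) gives

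$$p(z)\,g'(y_*|\mathbf x)\ge c\,H_m(z)^2\,\mathbf 1_{(|z-\zeta_m|\le\kappa r)}\quad\text{for every }\mathbf x. \tag{8}$$

In Step 1, use the levels $2b,3b,\dots$ up to $(1+\zeta_m)/\kappa+2b$. One of them, $y$, is within $2b$ of $y_*$. Let $V=\Lambda_b'(y-Y)\mathbf 1_{(T\le b)}$. For a small enough constant $b$, (2) and (8) give $\mathbf E[Vp(w\cdot\mathbf X)]\ge c$.

Now $p$ is a combination of $H_1,\dots,H_k$, and $H_j(z)=\langle\mathbf H_j(\mathbf x),w^{\otimes j}\rangle$. So for some $j\le k$, the matrix $A$ of Lemma 3.3 has $|\langle A,w^{\otimes j}\rangle|\ge c$. Hence $M=AA^\top$ satisfies $w^\top Mw\ge8c_2$ and $\operatorname{tr}M\le C_2$, for some constants $c_2,C_2$.

If $n\ge Cd^{\max(1,k/2)}$, Lemma 3.3 shows that $\hat M=(\hat A\hat A'^\top+\hat A'\hat A^\top)/2$ satisfies $\|\hat M-M\|\le c_2$ with probability at least $1-\delta/4$. Take $J=\lceil C_2/c_2\rceil$, keeping all eigenvectors if $d<J$. By Weyl's inequality, the eigenvalues of $\hat M$ after the first $J$ are at most $2c_2$. Its leading eigenvectors $v_i$ therefore satisfy

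$$7c_2\le w^\top\hat Mw\le2c_2+(C_2+c_2)\sum_{i\le J}(v_i\cdot w)^2 .$$

So one of them, $v$, has $|v\cdot w|\ge c$.

The slope of $\lambda\mapsto\Theta(\lambda v)$ then lies between $c\kappa$ and $1/\kappa$ in absolute value. For a large enough constant $R$, the grid $\{\lambda v:\lambda\in(\kappa r/4)\mathbb Z,\ |\lambda|\le R\}$ contains an anchor. By Lemma 3.1, the bounded list produced by Step 2 contains a point within $\epsilon_0$ of $\theta$, with probability at least $1-\delta/4$. Lemmas 3.2 and 3.1 then give (4).

Forming the matrices of Step 1 takes $O(nd^k+d^{k+1})=O(n^3)$ operations. Steps 2 and 3 take $O(nd)$. ∎

### 3.4. Proof of Theorem 2.4

The bounds (5) and $\alpha\ge c$ still hold. Put $z_*=\psi^{-1}(3)$, $\tau(\mathbf x)=w\cdot\mathbf x-z_*$ and $s(\mathbf x)=g'(3|\mathbf x)$. Then $|z_*|\le C$, $|s|\le C$ and

$$\tau s\ge c\,\tau^2\mathbf 1_{(|\tau|\le\kappa r)} .$$

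We choose $\epsilon'$ small in terms of $\epsilon$, and then $\eta$ small in terms of $\epsilon'$. Let $V=\Lambda_\eta'(3-Y)\mathbf 1_{(T\le1)}$.

*Selection.* Given a list of unit vectors $v$, maximize the empirical mean of $V\mathbf 1_{(v\cdot\mathbf X>z)}$ over the list and over an $\epsilon'$-grid of $|z|\le C$. The criterion $\mathbb E[s(\mathbf X)\mathbf 1_{(v\cdot\mathbf X>z)}]$ is largest at $(w,z_*)$. Its deficit at $(v,z)$ is the Gaussian integral of $|s|$ over the set where the two half-spaces disagree.

The deficit is $O(\epsilon')$ if $(v,z)$ is within $3\epsilon'$ of $(w,z_*)$. If $|v-w|\ge\epsilon$, the half-spaces disagree on a part of the strip $|\tau|\le\kappa r$ of positive measure. There $|s|\ge c|\tau|$, so compactness in dimension two bounds the deficit below by some $c(\epsilon)>0$.

As in Lemma 3.2, the selected vector is therefore within $\epsilon$ of $w$, provided that the list has a point within $2\epsilon'$ of $w$ and $n\ge C_\epsilon\log(2|\text{list}|)$. A net of the sphere gives the first assertion.

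*A short list.* Inequality (8) holds with $y_*=\psi(\zeta_m)$. Section 3.3, with a finer grid, thus gives boundedly many points of norm at most $R$, one of which has $|\tau(\mathbf x_0)|\le\eta$. For a unit vector $v$, let $P_v$ be the projection on $v^\perp$, and put

$$F(v)=\mathbb E\big[s(\mathbf x_0+\mathbf X)P_v\mathbf X\ \big|\ |v\cdot\mathbf X|\le\eta\big].$$

Under this conditioning, $P_v\mathbf X$ is standard Gaussian on $v^\perp$, and $|\tau(\mathbf x_0+\mathbf X)-w\cdot P_v\mathbf X|\le2\eta$. Hence $|F(v)|\le C$ and $w\cdot F(v)\ge c|P_vw|^2-C\eta$.

Let $\hat F(v)$ be the empirical mean of

$$V\,e^{\mathbf x_0\cdot\mathbf X-|\mathbf x_0|^2/2}\,\mathbf 1_{(|v\cdot(\mathbf X-\mathbf x_0)|\le\eta)}\,P_v(\mathbf X-\mathbf x_0)\big/\mathbb P(|Z|\le\eta).$$

By (2), it estimates $\alpha^{-1}G(1)F(v)$ with bias $O(\eta)$ and variance at most $C_\eta d/n$.

Start from any $v$ and repeatedly replace it by the normalization of $v+\lambda\hat F(v)$, using fresh data each time. Take $\lambda$ to be a small multiple of $\epsilon'^2$. For $n\ge C_\epsilon d$, the errors in the first $O(\epsilon'^{-4})$ steps are all $O(\eta)$, with probability as close to one as required.

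While $|P_vw|\ge\epsilon'$, each step raises $w\cdot v$ by at least $c\lambda\epsilon'^2-C\lambda^2\ge c'\epsilon'^4$. So one of these iterates, or its opposite, is within $2\epsilon'$ of $w$. Do this for every candidate $\mathbf x_0$, and select among all the iterates and their opposites on a fresh block. ∎

### 3.5. Proof of Theorem 2.3

Define $t$ by $\mathbb P(Z>t)=\pi$. Then $m\ge2$ and $t>\zeta_{m-1}$.

**Lemma 3.4.** *There is a function $\omega$ with $0\le\omega\le1/4$ and compact support in $(-\infty,t)$, such that $\mathbb E\omega(Z)>0$ and $\mathbb E[\omega(Z)H_j(Z)]=0$ for $1\le j<k$.*

*Proof.* Consider the vectors $(\mathbb E[\omega(Z)Z^j])_{0\le j<k}$, for bounded $\omega\ge0$ with compact support in $(-\infty,t)$. They form a convex cone. After rescaling $\omega$, it suffices to show that this cone contains the moment vector of $Z$.

If it does not, separation gives a non-zero polynomial $p$ of degree at most $2m-2$, non-negative on $(-\infty,t)$, with $\mathbb Ep(Z)\le0$. Such a polynomial can be written $p_1+(t-z)p_2$, with $p_1,p_2\ge0$ on $\mathbb R$ and $\deg p_2\le2m-4$ [17, §1.21].

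Gauss quadrature at the zeros of $H_{m-1}$ has positive weights and is exact up to degree $2m-3$. Therefore

$$\mathbb Ep(Z)\ge\mathbb Ep_1(Z)+(t-\zeta_{m-1})\,\mathbb Ep_2(Z)>0,$$

a contradiction. ∎

*The laws $P_w$.* We hide a direction by matching moments, as in [7]. Choose $\gamma>0$ such that $\omega$ vanishes above $t-\gamma$. Inverting a Gram matrix gives functions $\omega_j$, each equal to $\omega$ times a polynomial, with $\mathbb E[\omega_j(Z)H_i(Z)]=\mathbf 1_{(i=j)}$ for $1\le i,j<k$. In particular $|\omega_j|\le C\omega$.

Let $f_\sigma$ be the logistic density with scale $\sigma\ge1$, so that $|f_\sigma^{(i)}(u)|\le C_i\sigma^{-i-1}e^{-|u|/\sigma}$. For $1\le j<k$ put

$$e_j(y)=\mathbb E\big[H_j(Z)(1-\omega(Z))f_\sigma(y-Z+t)\big].$$

Since $\mathbb E[H_j(Z)(1-\omega(Z))]=0$, we may subtract $f_\sigma(y)$ from the last factor. This gives $|e_j^{(i)}(y)|\le C_i\sigma^{-i-2}e^{-|y|/\sigma}$, with $C_i$ free of $\sigma$. For large $\sigma$, the function

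$$M(y,z)=\frac{\omega(z)}{8\sigma}e^{-y/\sigma}-\sum_{j<k}e_j(y)\,\omega_j(z)$$

is therefore non-increasing in $y$, and lies between $0$ and $\omega(z)e^{-y/\sigma}/(4\sigma)$.

Let $u\mapsto|u|_\gamma$ be smooth, even, non-negative, non-decreasing on $\mathbb R_+$, and equal to $|u|$ for $|u|\ge\gamma$. For large $\sigma$, the mass $I(z)=\int M(z-t+|u|_\gamma,z)\,du$ is at most $\omega(z)$. Let $f_*$ be a smooth even unimodal density supported in $[-\gamma,\gamma]$. With $u=y-z+t$, set

$$g(y|z)=(1-\omega(z))f_\sigma(u)+M(z-t+|u|_\gamma,z)+(\omega(z)-I(z))f_*(u).$$

Let $P_w$ have conditional density $g(y|w\cdot\mathbf x)$.

Each term is even and unimodal in $u$, with derivatives bounded uniformly in $z$. The first term supplies the curvature at the mode $z-t$. Also $\liminf_{\sigma\to\infty}\alpha\ge3/8$. Fix $\sigma$ large. Then $\alpha\ge1/3$, and (A) holds for small $\kappa$.

For $y\ge0$, the third term vanishes and the second equals $M(y,z)$. Hence, at every observable level $y$,

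$$\mathbb E[H_j(Z)g(y|Z)]=0\quad(1\le j<k),\qquad c\,e^{-|z|}\le e^{y/\sigma}g(y|z)\le Ce^{|z|}.$$

The law of a recorded pair $(Y,T)$ does not depend on $w$. Let $Q$ be its product with $\mathcal N(0,I_d)$. One observation has density $L_w=g(y|w\cdot\mathbf x)/\mathbb Eg(y|Z)$ with respect to $Q$. The Hermite expansion of $l_w=L_w-1$ in $w\cdot\mathbf x$ has no term of order below $k$. So, with $\rho=w\cdot w'$,

$$L_w^{\pm1}\le Ce^{|w\cdot\mathbf x|},\qquad|\langle l_w,l_{w'}\rangle_Q|\le C|\rho|^k. \tag{9}$$

For independent uniform $w,w'$, we use the standard bounds $\mathrm E|\rho|^p\le(p/d)^{p/2}$ for $p\ge1$, and $\mathrm E_we^{w\cdot v}\le e^{|v|^2/2d}$.

*Proof of* (i). We adapt the cumulant method of Schramm and Wein [15], in the dual form of Sohn and Wein [16]. Let $S_1,\dots,S_n$ be the observations. For $A\subset\{1,\dots,n\}$ put

$$\mu_A=\mathrm E_w\prod_{i\in A}l_w(S_i),\qquad\nu_A=\mathrm E_w\Big[w\prod_{i\in A}l_w(S_i)\Big].$$

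Define vector-valued functions $K_A$ recursively by

$$\nu_A=\sum_{B\subset A}K_B\,\mu_{A\setminus B}. \tag{10}$$

Then $K_\emptyset=0$. By induction, $K_A$ has zero $Q$-integral in each of its variables. Summing (10) over the subsets of a set $B$ gives

$$\sum_{A\subset B}K_A\,\mathrm E_w\prod_{i\in B\setminus A}L_w(S_i)=\mathrm E_w\Big[w\prod_{i\in B}L_w(S_i)\Big]. \tag{11}$$

Consider the following function of $w$ and the data:

$$\Psi=\sum_{1\le|A|\le D}K_A\prod_{i\in A}L_w(S_i)^{-1}.$$

Given $w$, each term is centred in each of its variables, so the terms are orthogonal. Let $f$ depend only on $(S_i)_{i\in B}$, with $|B|\le D$. The terms with $A\not\subset B$ are orthogonal to $f$, and (11) gives $\mathbf E[f\Psi]=\mathbf E[fw]$. For $\hat w$ of degree at most $D$, it follows that

$$\mathbf E|\hat w-w|^2=1+\mathbf E|\hat w|^2-2\,\mathbf E[\hat w\cdot\Psi]\ge1-\mathbf E|\Psi|^2 .$$

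Write $K_j,\mu_j,\nu_j$ when $A=\{1,\dots,j\}$. By orthogonality,

$$\mathbf E|\Psi|^2=\sum_{j=1}^D\binom nj\int|K_j|^2\,W_j\,dQ^j,\qquad W_j=\mathrm E_w\prod_{i\le j}L_w(S_i)^{-1}. \tag{12}$$

We first bound $K_j$ in $L^2(Q^j)$. By (9) and the Cauchy–Schwarz inequality,

$$\|\mu_j\|_2^2=\mathrm E\langle l_w,l_{w'}\rangle^j\le C^j(j/d)^{jk/2},\qquad\|\nu_j\|_2^2=\mathrm E\big[\rho\,\langle l_w,l_{w'}\rangle^j\big]\le d^{-1/2}C^j(j/d)^{jk/2}.$$

Put $a=CD^{-1/2}(D/d)^{k/4}$. For $j\le D$, we then have $\|\mu_j\|_2/j!\le a^j$ and $\|\nu_j\|_2/j!\le d^{-1/4}a^j$. By (10),

$$\frac{\|K_j\|_2}{j!}\le d^{-1/4}a^j+\sum_{1\le i<j}\frac{\|K_i\|_2}{i!}\,a^{j-i}.$$

Hence $\|K_j\|_2\le d^{-1/4}j!\,(2a)^j$ by induction. By (9), the $L^4$ norms of $\mu_j$, $\nu_j$ and $W_j$ are at most $C^j$. The same recursion gives $\|K_j\|_4\le C^jj!$.

Let $\Omega_j$ be the event that the matrix $(\mathbf X_1,\dots,\mathbf X_j)$ has operator norm at most $3\sqrt d$. The norm of a $d\times j$ standard Gaussian matrix exceeds $\sqrt d+\sqrt j+s$ with probability at most $e^{-s^2/2}$ [4]. So $Q^j(\Omega_j^c)\le e^{-d/2}$. On $\Omega_j$,

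$$W_j\le C^j\sum_{\pm}\mathrm E_w\exp\Big(w\cdot\sum_{i\le j}\pm\mathbf X_i\Big)\le(2Ce^{9/2})^j .$$

Using Hölder's inequality on $\Omega_j^c$, we obtain from (12)

$$\mathbf E|\Psi|^2\le d^{-1/2}\sum_{j\ge1}\big\{Cn(D/d)^{k/2}\big\}^j+D\,(CnD)^De^{-d/8}.$$

Both terms are $O(d^{-1/2})$ when $n\le c(d/D)^{k/2}$ and $D\le\sqrt d$. This proves (i).

*Proof of* (ii). We follow the correlation argument of [8]. Let the oracle answer $p_0=\int f\,dQ$ whenever this is allowed. Suppose it is not allowed at $w$. With $p_w$ the true mean and $e=|p_w-p_0|$,

$$\operatorname{Var}_Qf\le p_0(1-p_0)\le p_w(1-p_w)+e<2ne^2 .$$

The standardized query $\tilde f$ then satisfies $|\langle l_w,\tilde f\rangle_Q|>(2n)^{-1/2}$.

Let $E$ be the set of $w$ where this holds with a given sign, and suppose that $E$ has probability $u>0$. Put $s=1+\log(1/u)$. By the Cauchy–Schwarz inequality, (9) and Hölder's inequality,

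$$\frac1{2n}\le\big\|\mathrm E[l_w\mid w\in E]\big\|_Q^2\le C\big(u^{-2}\,\mathrm E|\rho|^{ks}\big)^{1/s}\le C(s/d)^{k/2}.$$

Thus $u\le C\exp(-c\,d\,n^{-2/k})$.

Condition on the algorithm's own randomness, and follow the run in which every answer is $p_0$. Its queries and its output do not depend on $w$. It is the actual run, except on a set of $w$ of probability at most $Cq\exp(-c\,d\,n^{-2/k})$. Finally, a fixed vector lies within $1/2$ of $w$ with probability at most $e^{-cd}$. Since $2/k=1/(m-1/2)$, this proves (ii). ∎

## References

[1] A. Damian, J.D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, preprint, 2025.

[2] A. Damian, L. Pillaud-Vivien, J.D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, in: Proc. COLT, 2024.

[3] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis, Computationally and statistically efficient truncated regression, in: Proc. COLT, 2019.

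[4] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001.

[5] I. Diakonikolas, D.M. Kane, V. Kontonis, C. Tzamos, N. Zarifis, Learning general halfspaces with general Massart noise under the Gaussian distribution, in: Proc. STOC, 2022.

[6] I. Diakonikolas, D.M. Kane, T. Pittas, N. Zarifis, Statistical query lower bounds for learning truncated Gaussians, in: Proc. COLT, 2024.

[7] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Proc. FOCS, 2017.

[8] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, J. ACM 64 (2017).

[9] A. Kouridakis, A. Mehrotra, A. Kalavasis, C. Caramanis, Linear regression with unknown truncation beyond Gaussian features, arXiv:2602.12534, 2026.

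[10] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[11] M.-J. Lee, Mode regression, J. Econometrics 42 (1989) 337–349.

[12] A. Montanari, E. Richard, A statistical model for tensor PCA, in: Proc. NIPS, 2014.

[13] E. Ould-Saïd, A. Tatachak, Asymptotic properties of the kernel estimator of the conditional mode for the left truncated model, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 651–656.

[14] J.L. Powell, Symmetrically trimmed least squares estimation for Tobit models, Econometrica 54 (1986) 1435–1460.

[15] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022) 1833–1858.

[16] Y. Sohn, A.S. Wein, Sharp phase transitions in estimation with low-degree polynomials, in: Proc. STOC, 2025.

[17] G. Szegő, Orthogonal Polynomials, fourth ed., Amer. Math. Soc., 1975.

[18] J.A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, in: High Dimensional Probability VII, Birkhäuser, 2016.

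[19] A.B. Tsybakov, Recursive estimation of the mode of a multivariate distribution, Problems Inform. Transmission 26 (1990) 31–37.

[20] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009 (for Fano's and Hoeffding's inequalities).

[21] A. Vári-Kakas, M. Wiedmer, A general approach to polynomial-time truncated learning via low-degree moments, arXiv:2612.08812, 2026.

[22] M. Woodroofe, Estimating a distribution function with truncated data, Ann. Statist. 13 (1985) 163–177.
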